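# THE COST TO RISK AVERTERS OF ESTIMATION UNDER SECOND ORDER STOCHASTIC DOMINANCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that $F$ is dominated in the second order by a known distribution $G$ whose left tail has a finite second moment. An estimator of $F$ that obeys this constraint gives every risk averter an estimate of expected utility, whose mean squared error can be compared with that of the sample average. We determine the smallest worst-case ratio of the two errors, over all such $F$ and all nondecreasing concave utilities with finite variance. For every $G$ and every sample size $n$, it equals, up to universal constant factors, one plus an explicit count of intervals. The estimator of Rojo and El Barmi (2003) always attains this order, and its ratio never exceeds $5/4+(1/8)\log 4n$. The smallest ratio stays bounded if and only if $G$ has bounded support and an atom at its minimum. It has order $\log n$ when $G$ is normal, exponential or lognormal. If $G$ has an atom at its minimum, right tails of order $x^{-2}$, $x^{-\alpha}$ with $\alpha>2$, and $e^{-x}$ give the orders $\sqrt{\log n}$, $\log\log n$ and $\log^* n$. For two samples of size $n$, the worst-case ratio for the gain in expected utility has order $\log n$.

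*Key words and phrases:* Bias, expected utility, minimax risk, order restricted inference, risk aversion.

## 1. Introduction

For a distribution function $F$ and a random variable $X\sim F$, write
$$H_F(x)=\int_{-\infty}^x F(t)\,dt=E(x-X)_+ .$$
The distribution $G$ dominates $F$ in the second order, written $F<_{SSD}G$, if
$$H_F(x)\ge H_G(x)\quad\text{for all }x. \tag{1.1}$$
The interest of (1.1) is that it holds exactly when every risk averter, that is, every investor with a nondecreasing concave utility $U$, weakly prefers $G$ to $F$.

The empirical distribution function $F_n$ need not satisfy (1.1). Following the treatment of first order dominance by Lo (1987) and Rojo and Ma (1996), Rojo and El Barmi (2003) proposed the estimator $\hat F_n$ determined by
$$H_{\hat F_n}=\max(H_{F_n},H_G). \tag{1.2}$$
They observed that $H_{\hat F_n}(x)$ is never farther from $H_F(x)$ than $H_{F_n}(x)$ is. In economic terms, imposing the constraint improves the estimate of expected utility for the investors with $U(y)=-(x-y)_+$.

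These are only the extreme points of the class of risk averters. It is natural to ask whether the others also gain, from (1.2) or from some other estimator that obeys (1.1), and if not, how much they must lose. This paper shows that some risk averter must lose an unbounded factor as $n\to\infty$, unless $G$ has bounded support and an atom at its minimum. The order of the factor is found for every $G$ and $n$, and (1.2) is shown to be minimax up to a universal constant.

Later work on estimation under (1.1) has concerned the distribution function itself. El Barmi and Marchev (2009) gave other consistent two-sample estimators. Henzi (2023) extended them to several samples and to covariates, and obtained rates of convergence. We know of no earlier bound on the risk that holds over all concave utilities, and of no lower bound on it that holds for all estimators obeying (1.1).

There are related results for normal means. Lee (1981) showed that isotonic regression improves each coordinate under a simple order. Particular restricted estimators can nevertheless do worse than the unrestricted one for linear combinations (Fernández, Rueda and Salvador (1999), Kubokawa and Strawderman (2011)). That an estimator confined to the parameter space is biased near its boundary is also an old theme; see Hoeffding (1984) and, for a related asymptotic result, Hirano and Porter (2012). Our lower bound accumulates such biases over many scales by Assouad's device of averaging over a cube. The main work is to show that the scales it uses account for all of the excess risk of (1.2), whatever $F$ may be.

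Section 2 treats the one-sample problem and Section 3 the two-sample problem. Section 4 gives an example and some remarks. Proofs are in the appendix.

## 2. One Sample Problem

Let $X_1,\dots,X_n$ be a random sample from $F$, where $F<_{SSD}G$ and $G$ is known. All functions $H_F$ are assumed finite, and
$$\int_{-\infty}^0 y^2\,dG(y)<\infty. \tag{2.1}$$
Nothing is lost by (2.1). Since $E(x-X)_+^2=2\int_{-\infty}^xH_F$, its failure would leave no nonconstant concave utility with finite variance under $F$.

A *utility* is a nondecreasing concave function $U:\mathbb R\to\mathbb R$. An estimator $\tilde F$, possibly randomized, is *restricted* if it is always a distribution function with $\tilde F<_{SSD}G$. When $0<\operatorname{Var}_FU<\infty$, define
$$R(\tilde F;F,U)=\frac{E_F\left(\int U\,d\tilde F-\int U\,dF\right)^2}{n^{-1}\operatorname{Var}_FU}, \tag{2.2}$$
where an undefined estimate counts as an infinite error. The denominator is the mean squared error of the sample average $\int U\,dF_n$. The cost of the constraint is
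$$\kappa_n(G)=\inf_{\tilde F\text{ restricted}}\ \sup_{F<_{SSD}G}\ \sup_U R(\tilde F;F,U). \tag{2.3}$$

The first result shows that (1.2) can hurt a risk averter only through its bias, and only by a logarithmic factor.

**Theorem 2.1.** *Let $F<_{SSD}G$ and let $U$ be a utility with $0<\operatorname{Var}_FU<\infty$. Then*
$$\operatorname{Var}\Big(\int U\,d\hat F_n\Big)\le \frac{\operatorname{Var}_FU}{n}\qquad\text{and}\qquad R(\hat F_n;F,U)\le\frac54+\frac18\log 4n .$$

To describe the cost for a given $G$, let $v(x)=\operatorname{Var}(x-Y)_+$, where $Y\sim G$. Consider intervals $I_j=[s_j,t_j)$ with $s_1<t_1\le s_2<\dots<t_N$, and put
$$A_j=\int_{I_j}G(t)\,dt,\qquad B_j=\int_{I_j}(1-G(t))\,dt .$$
Let $N_n(G)$ be the largest $N$ for which the intervals can be chosen so that
$$1/n\le A_j/B_j\le n\quad\text{for all }j, \tag{2.4}$$
$$A_jB_j\ge v(s_j)\quad\text{for all }j, \tag{2.5}$$
$$A_{j+1}/B_{j+1}\ge 2A_j/B_j\quad\text{and}\quad A_{j+1}B_{j+1}\ge 2A_jB_j\quad\text{for }j<N. \tag{2.6}$$

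These conditions have a simple meaning. Replacing $G$ by its average on each $I_j$ gives a distribution $F$ for which (1.1) holds, with equality at each $t_j$. Its odds on $I_j$ are $A_j/B_j$, and $A_jB_j$ is the variance of the contribution of $I_j$ to the shortfall $(t_j-X)_+$. Conditions (2.5) and (2.6) make distant shortfalls nearly uncorrelated, and (2.4) makes them visible in a sample of size $n$.

**Theorem 2.2.** *There are universal constants $c,C>0$ such that, for every $n\ge1$ and every $G$ satisfying* (2.1),
$$c\,(1+N_n(G))\le\kappa_n(G)\le\sup_{F<_{SSD}G}\ \sup_U R(\hat F_n;F,U)\le C\,(1+N_n(G)).$$

The count $N_n(G)$ can be evaluated. Below, $\asymp$ means that the ratio of the two sides is eventually between positive constants, which may depend on $G$. Also, $\log^*n$ is the number of logarithms needed to bring $n$ below one.

**Theorem 2.3.** *Suppose that $G$ satisfies* (2.1).

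(i) *If $G$ has bounded support and an atom at its minimum, then $\kappa_n(G)$ is bounded. Otherwise $\kappa_n(G)\to\infty$.*

(ii) *Suppose that $G$ is continuous and that, for some $K<\infty$,*
$$G(x)\,E(x-Y)_+^2\le K\,H_G(x)^2\quad\text{whenever $G(x)$ is sufficiently small.} \tag{2.7}$$
*Then $\kappa_n(G)\asymp\log n$.*

(iii) *Suppose that the support of $G$ has a minimum, at which $G$ has an atom. Then, according to the behavior of $1-G(x)$ as $x\to\infty$,*
$$\kappa_n(G)\asymp\begin{cases}\log n&\text{if }1-G(x)\asymp x^{-\alpha},\ 0<\alpha<2,\\ \sqrt{\log n}&\text{if }1-G(x)\asymp x^{-2},\\ \log\log n&\text{if }1-G(x)\asymp x^{-\alpha},\ \alpha>2,\\ \log^*n&\text{if }1-G(x)\asymp e^{-x}.\end{cases}$$

Condition (2.7) says that the shortfall, given that one occurs, has a bounded coefficient of variation. It holds with $K=2$ when the function $G$ is log-concave, because $\int_{-\infty}^xH_G$ is then log-concave too. This covers the normal, uniform, exponential, double exponential, lognormal and Pareto distributions. By Karamata's theorem it also holds for Student's $t$ with more than two degrees of freedom. For all of these, every restricted estimator is worse than the sample average, for some $F$ and some risk averter, by a factor of order $\log n$.

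## 3. Two Sample Problem

Now let $G$ be unknown as well, and let $G_k$ be the empirical distribution function of an independent sample of size $k$ from $G$. A pair of estimators is *restricted* if always $\tilde F<_{SSD}\tilde G$. The pair of Rojo and El Barmi (2003) is $(\hat F_{n,k},G_k)$, where $H_{\hat F_{n,k}}=\max(H_{F_n},H_{G_k})$.

The quantity of interest to an investor is the gain $\int U\,d(G-F)$. For utilities that make the denominator finite and positive, define
$$R(\tilde F,\tilde G;F,G,U)=\frac{E\left(\int U\,d(\tilde G-\tilde F)-\int U\,d(G-F)\right)^2}{n^{-1}\operatorname{Var}_FU+k^{-1}\operatorname{Var}_GU}. \tag{3.1}$$

**Theorem 3.1.** *For all $F<_{SSD}G$ and all such $U$,*
$$R(\hat F_{n,k},G_k;F,G,U)\le\frac32+\frac18\log(16nk).$$
*Conversely, there are universal constants $c>0$ and $n_0$ such that, if $\min(n,k)\ge n_0$, every restricted pair satisfies*
$$R(\tilde F,\tilde G;F,G,U)\ge c\log\min(n,k)$$
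*for some $F<_{SSD}G$ supported on $[0,1]$ and some utility $U$.*

The two bounds have the same order when $\log n$ and $\log k$ are comparable. The lower bound applies in particular to the estimators of El Barmi and Marchev (2009) and Henzi (2023).

## 4. An Example and Some Remarks

The investors who lose need not be unusual. Let $F=G$ be uniform on $[0,1]$, and let $U(y)=-(y+1/n)^{-1/2}$ on $[0,1]$, continued linearly to the left and as a constant to the right. Apart from the shift by $1/n$, this investor has constant relative risk aversion $3/2$.

Here $\operatorname{Var}_FU\sim\log n$ and $v(x)=x^3/3-x^4/4$. The bias $b(x)$ of $H_{\hat F_n}(x)$ is at most $\frac12\sqrt{v(x)/n}$. By the central limit theorem, $b(x)\sim\sqrt{v(x)/(2\pi n)}$ as $nx\to\infty$. Integrating $b$ against $-U''$ shows that the bias of $\int U\,d\hat F_n$ is asymptotic to $-\frac34(6\pi n)^{-1/2}\log n$. The variance adds at most one to $R$, by Theorem 2.1, so
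$$R(\hat F_n;F,U)\sim\frac{3}{32\pi}\log n .$$

For a single investor the constraint costs nothing, since $\min(\int U\,dF_n,\int U\,dG)$ improves on the sample average. The cost comes from requiring one estimated distribution to serve all investors. It is also modest at practical sample sizes: the bound of Theorem 2.1 is below $3.2$ for $n\le10^6$.

The constants in Theorem 2.2 have not been optimized. The results concern expected utilities, and say nothing about the mean squared error of $\hat F_n(x)$ at a fixed $x$.

## Appendix

The letters $c$ and $C$ denote positive constants, which are universal except in the proof of Theorem 2.3. For the distribution $F$ under discussion, with $X\sim F$, put
$$\sigma(x)=\operatorname{sd}(x-X)_+,\qquad o(x)=\frac{F(x)}{1-F(x)},$$
$$A_F(s,t)=\int_s^tF,\qquad B_F(s,t)=\int_s^t(1-F).$$
Write $o_G$ for the odds of $G$. Three elementary facts are used.

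**(P1)** If $X'$ is an independent copy of $X$, then
$$\operatorname{Cov}(f(X),g(X))=\tfrac12E\{(f(X)-f(X'))(g(X)-g(X'))\}.$$
So nonincreasing functions of $X$ have nonnegative covariance, and the variance of their sum is at least the sum of their variances. For $s\le t$, the difference $(t-X)_+-(s-X)_+=\int_s^t1\{X\le u\}\,du$ is nonincreasing in $X$. Hence $\sigma$ is nondecreasing and $\operatorname{Cov}((s-X)_+,(t-X)_+)\ge\sigma^2(s)$.

**(P2)** That difference lies in $[0,t-s]$ and has mean $A_F(s,t)$, so its variance is at most $A_F(s,t)B_F(s,t)$. Thus
$$(\sigma(t)-\sigma(s))^2\le A_F(s,t)B_F(s,t).$$
Also $o(s)\le A_F(s,t)/B_F(s,t)\le o(t)$.

**(P3)** If $Z$ vanishes outside an event of probability $p<1$, the Cauchy–Schwarz inequality gives $|EZ|\le\operatorname{sd}(Z)\sqrt{p/(1-p)}$. In particular, $H_F(x)\le\sigma(x)\sqrt{o(x)}$.

A nonconstant utility with finite variance forces $\sigma(x)<\infty$ for all $x$. In proving upper bounds, $U$ may be replaced by $\min(U,U(M))$. This does not increase the variance, and the bounds pass to the limit $M\to\infty$ by monotone convergence and Fatou's lemma. After adding a constant we may therefore assume that
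$$U(y)=-\int(x-y)_+\,\mu(dx)=-\int_y^\infty m(t)\,dt,\qquad m(t)=\mu(t,\infty),$$
for a measure $\mu\ge0$ that vanishes on a right half-line. Then $\int U\,d\hat F_n=-\int H_{\hat F_n}\,d\mu$, and its bias is $-\int b\,d\mu$, where
$$b(x)=E\,(H_G(x)-H_{F_n}(x))_+\le E\,(H_F(x)-H_{F_n}(x))_+ .$$

Finally, let $e$ be Lipschitz on $[0,1]$ with $e(0)=e(1)=0$. By Fubini's theorem and the Cauchy–Schwarz inequality, since $\int_0^1e'=0$,
$$\int m(t)\,e(F(t))\,dt=-\int_0^1U(F^{-1}(u))\,e'(u)\,du\le\operatorname{sd}(U)\,\|e'\|_2 . \tag{A.1}$$

**Proof of Theorem 2.1.** The Efron–Stein inequality (Steele (1986)) states that a function $T$ of independent variables satisfies $\operatorname{Var}T\le\frac12\sum_iE(T-T^{(i)})^2$, where $T^{(i)}$ uses an independent copy of the $i$th variable. Take $T=\int\max(H_{F_n},H_G)\,d\mu$. Replacing $X_i$ by $X_i'$ moves all the values $H_{F_n}(x)$ in the same direction. Hence $|T-T^{(i)}|\le|U(X_i)-U(X_i')|/n$, which gives the variance bound.

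For the bias, note that $E(F(t)-F_n(t))_+=E(F_n(t)-F(t))_+\le e(F(t))$, where
$$e(u)=\min\Big(u,\ 1-u,\ \tfrac12\sqrt{u(1-u)/n}\Big).$$
Thus $b(x)\le\int_{-\infty}^xe(F(t))\,dt$, and (A.1) gives $\int b\,d\mu\le\operatorname{sd}(U)\|e'\|_2$. With $u_0=1/(4n+1)$,
$$n\|e'\|_2^2=2nu_0+\frac1{16}\int_{u_0}^{1-u_0}\Big(\frac1{u(1-u)}-4\Big)du=\frac14+\frac18\log4n=:\lambda_n . \tag{A.2}$$
Therefore $R\le1+\lambda_n$. $\square$

**Proof of Theorem 2.2, upper bound.** By Theorem 2.1 we may assume $n\ge4$, and it suffices to show that
$$n\Big(\int b\,d\mu\Big)^2\le C\,(1+N_n(G))\operatorname{Var}_FU. \tag{A.3}$$
Let $\delta=H_F-H_G\ge0$. Let $\beta(x)=\sqrt n\,b(x)/\sigma(x)$, with $\beta(x)=0$ if $\sigma(x)=0$, in which case $b(x)=0$. Since $(z-\delta)_+\le z^2/(4\delta)$,
$$\beta(x)\le\min\Big(\frac12,\ \frac{\sigma(x)}{4\sqrt n\,\delta(x)}\Big). \tag{A.4}$$

*Step 1. The tails.* Put $x^-=\inf\{x:o(x)\ge3/n\}$ and $x^+=\inf\{x:o(x)>n/3\}$. Then
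$$b(x)\le\int_{-\infty}^xF\quad(x<x^-),\qquad b(x)\le\frac{\sigma(x^+)}{2\sqrt n}+\int_{x^+}^x(1-F)\quad(x\ge x^+).$$
Both integrands equal $e(F)$ with $e(u)=\min(u,1-u,3/n)$, for which $\|e'\|_2^2\le6/n$. By (P1), $\sigma(x^+)\,\mu[x^+,\infty)\le\operatorname{sd}(U)$. So, by (A.1), the complement of $[x^-,x^+)$ contributes at most $3\operatorname{sd}(U)/\sqrt n$ to $\int b\,d\mu$. We may now assume $x^-<x^+$.

*Step 2. Blocks.* Let $y_1=x^-$ and
$$y_{j+1}=\inf\{x>y_j:\ \sigma(x)\ge2\sigma(y_j)\text{ and }o(x)\ge2o(y_j)\}.$$
By right continuity, $y_{j+1}>y_j$ and both inequalities hold at $y_{j+1}$. The points below $x^+$ are finite in number, say $y_1<\dots<y_M$. They divide $[x^-,x^+)$ into blocks $J_j=[y_j,y_{j+1})$, the last one ending at $x^+$.

Let $U_j=\int_{J_j}(x-X)_+\,\mu(dx)$. We claim that
$$\int_{J_j}\sigma\,d\mu\le4\operatorname{sd}(U_j). \tag{A.5}$$
Let $Z_1$ and $Z_2$ be the standardized versions of $(y_j-X)_+$ and $1\{X\le y_j\}$, with $Z_1=0$ if $\sigma(y_j)=0$. For $x\in J_j$, (P1) gives
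$$\operatorname{Cov}((x-X)_+,Z_1)\ge\sigma(y_j),\qquad \operatorname{Cov}((x-X)_+,Z_2)\ge\int_{y_j}^x\sqrt{\frac{o(y_j)}{o(t)}}\,\sqrt{F(t)(1-F(t))}\,dt .$$
Now either $\sigma(x)<2\sigma(y_j)$ or $o(x)<2o(y_j)$. Moreover, $\sigma(x)\le\sigma(y_j)+\int_{y_j}^x\sqrt{F(1-F)}$. In both cases it follows that $\sigma(x)\le2\operatorname{Cov}((x-X)_+,Z_1+Z_2)$. Integration with respect to $\mu$ proves (A.5).

Let $\beta_j=\sup_{J_j}\beta$. Since $\sum_j\operatorname{Var}U_j\le\operatorname{Var}_FU$ by (P1), it follows from (A.5) that
$$\sqrt n\int_{[x^-,x^+)}b\,d\mu\le4\Big(\sum_j\beta_j^2\Big)^{1/2}\operatorname{sd}(U). \tag{A.6}$$

*Step 3. Blocks where the constraint is slack.* Choose $x_j\in J_j$ with $\beta(x_j)\ge\beta_j/2$. For $2\le j\le M-2$, put $q_j=\min(o(y_{j-1}),1/o(y_{j+2}))$, so that $q_j\le o\le1/q_j$ on $[y_{j-1},y_{j+2}]$. Call such an index $j$ *tight* if
$$\delta(x_j)\le\tfrac14\sigma(x_j)\sqrt{q_j}. \tag{A.7}$$
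If $j$ is not tight, (A.4) gives $\beta_j^2\le4/(nq_j)$. The numbers $o(y_j)$ lie in $[3/n,n/3]$ and at least double at each step, so $\sum_j1/(nq_j)\le4/3$. Since always $\beta_j\le1/2$, inequality (A.3) will follow from (A.6) once we show that at most $16(1+N_n(G))$ indices are tight.

*Step 4. Comparing $F$ with $G$ at a tight index.* For $s<t$,
$$A_G(s,t)=A_F(s,t)-\delta(t)+\delta(s),\qquad B_G(s,t)=B_F(s,t)+\delta(t)-\delta(s). \tag{A.8}$$
Let $j$ be tight, and note that $\sigma(x_j)>0$. Across each of the two windows $[y_{j-1},x_j]$ and $[x_j,y_{j+2}]$, the function $\sigma$ increases by at least $\sigma(x_j)/2$. By (P2), on each window $A_FB_F\ge\sigma^2(x_j)/4$ and $q_j\le A_F/B_F\le1/q_j$. Hence, by (A.7), on each window
$$\min(A_F,B_F)\ge2\delta(x_j). \tag{A.9}$$

By (A.8) and (A.9), on the left window $A_G\ge A_F/2$ and $B_G\le3B_F/2$. On the right window, $A_G\le3A_F/2$ and $B_G\ge B_F/2$. Using (P2) for both $F$ and $G$, we obtain
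$$\tfrac13\,o(y_{j-1})\le o_G(x_j)\le3\,o(y_{j+2}). \tag{A.10}$$

Next, $E(x-Y)_+^2\le E(x-X)_+^2$ by (1.1), so
$$v\le\sigma^2+H_F^2-H_G^2\le\sigma^2+2H_F\delta.$$
By (P3), $H_F(x_j)\le\sigma(x_j)/\sqrt{q_j}$. Together with (A.7) this gives
$$v(x_j)\le\tfrac32\sigma^2(x_j). \tag{A.11}$$

*Step 5. Counting tight indices.* Let $i$ and $j\ge i+3$ be tight. Then $\sigma(x_j)\ge4\sigma(x_i)$, and $[x_i,x_j]$ contains the right window of $i$ and the left window of $j$. By (A.8), (A.9) and (P2), on $[x_i,x_j]$,
$$A_GB_G\ge\tfrac14A_FB_F\ge\tfrac94\sigma^2(x_i).$$
By continuity, there is $t\in(x_i,x_j)$ with $A_G(x_i,t)B_G(x_i,t)=2\sigma^2(x_i)$. The interval $[x_i,t)$ satisfies (2.5) by (A.11). By (A.10), its ratio $A_G/B_G$ lies in
$$[\,o(y_{i-1})/3,\ 3\,o(y_{j+2})\,]\subset[1/n,\,n],$$
so it satisfies (2.4).

Now keep every eighth tight index, group the indices kept into successive disjoint pairs, and form this interval for each pair. From one interval to the next, the product $A_GB_G$ at least doubles, and the ratio $A_G/B_G$ grows by a factor of at least $2^5/9>2$. So (2.6) holds, there are at most $N_n(G)$ pairs, and at most $16(1+N_n(G))$ indices are tight. $\square$

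**Proof of Theorem 2.2, lower bound.**

*Step 1. The cost is bounded below.* Let $F^{(p)}=p\,G(\cdot+L)+(1-p)G$ and $U(y)=\min(y,0)$. Then $F^{(p)}<_{SSD}G$. As $L\to\infty$, the mean of $U$ is asymptotic to $-pL$ and its variance to $p(1-p)L^2$.

Take $p=1/2$ and $p=1/2+1/(4\sqrt n)$. The total variation distance between the two laws of the sample is at most that between the corresponding Bernoulli samples, which is at most $\frac12(e^{1/4}-1)^{1/2}<\frac12$. Le Cam's two-point inequality says that, for two laws at total variation distance $d_0$ whose estimands differ by $\Delta$, the larger mean squared error is at least $\Delta^2(1-d_0)/4$. Letting $L\to\infty$ gives $\kappa_n(G)\ge1/32$.

It remains to prove $\kappa_n(G)\ge cN$ when $N=N_n(G)$ exceeds a universal constant.

*Step 2. A distribution with many binding constraints.* Take intervals satisfying (2.4)–(2.6), and write
$$a_j=\sqrt{A_jB_j},\qquad o_j=A_j/B_j,\qquad g_j=A_j/(t_j-s_j).$$
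Let $F_0$ equal $g_j$ on each $I_j$ and equal $G$ elsewhere. Then $H_{F_0}$ is obtained from the convex function $H_G$ by substituting its chords over the $I_j$. Hence $F_0<_{SSD}G$, with equality in (1.1) at every $s_j$ and $t_j$. In this step $X\sim F_0$.

On $I_i$ we have $H_G(x)\ge\max(H_G(s_i),\,H_G(t_i)-t_i+x)$. So the region between $H_G$ and its chord lies in a triangle of base $B_i$ and height $A_i$. By (2.5) and (2.6),
$$\sigma^2(s_j)=v(s_j)+2\sum_{i<j}\int_{I_i}(H_{F_0}-H_G)\le a_j^2+\sum_{i<j}a_i^2\le2a_j^2 . \tag{A.12}$$

Define the nonincreasing functions
$$\phi_j(y)=\frac{(t_j-y)_+}{a_j},\qquad\zeta_j(y)=\frac{1\{y\le s_j\}}{\sqrt{g_j(1-g_j)}} .$$
Since $F_0$ has no mass in $(s_j,t_j)$, almost surely $\phi_j(X)=(s_j-X)_+/a_j+\zeta_j(X)$. Therefore
$$\operatorname{sd}(\zeta_j)=1,\qquad\operatorname{sd}(\phi_j)\le3,\qquad1\le\operatorname{Cov}(\phi_j,\zeta_j)\le3. \tag{A.13}$$

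We claim that, if $i<j$, $f_i\in\{\phi_i,\zeta_i\}$ and $f_j\in\{\phi_j,\zeta_j\}$, then
$$0\le\operatorname{Cov}(f_i,f_j)\le15\cdot2^{-(j-i)/4}. \tag{A.14}$$
Let $l=\lceil(i+j)/2\rceil$. Write $f_j=f'+f''$, where $f'=(s_l-X)_+/a_j$ if $f_j=\phi_j$, and $f'=0$ otherwise. By (A.12) and (2.6), $\operatorname{sd}(f')\le\sqrt2\cdot2^{-(j-l)/2}$.

The function $f''$ is nonincreasing, has standard deviation at most 3 by (P1), and equals a constant $\gamma$ on $\{X\le s_l\}$. Since $f_i$ vanishes almost surely outside $\{X\le s_i\}$, the product $f_i\,(f''-\gamma)$ is zero. Thus, by (P3),
$$\operatorname{Cov}(f_i,f'')=Ef_i\cdot E(\gamma-f'')\le9\sqrt{o_i/o_l}\le9\cdot2^{-(l-i)/2}.$$
Adding the bound $\operatorname{Cov}(f_i,f')\le3\operatorname{sd}(f')$ proves (A.14).

*Step 3. Perturbations.* Let $D$ be a large universal integer, let $d=\lfloor N/D\rfloor-1\ge1$, and let $\mathcal J=\{D,2D,\dots,dD\}$. For $\theta\in[0,1]^{\mathcal J}$, define a distribution $F_\theta$ by
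$$dF_\theta\propto\exp\Big(n^{-1/2}\sum_{j\in\mathcal J}\theta_j\zeta_j\Big)\,dF_0 .$$
The density is nonincreasing, so $F_\theta\ge F_0$ and $F_\theta<_{SSD}G$.

The function $\zeta_j$ takes the values $0$ and $o_j^{1/2}+o_j^{-1/2}$. By (2.4) and (2.6), the latter values sum over $\mathcal J$ to at most $C2^{-D/2}\sqrt n$. For large $D$, therefore, $1/2\le dF_\theta/dF_0\le2$. By the formula in (P1), covariances of nonincreasing functions under $F_\theta$ are between $1/4$ and $4$ times their values under $F_0$.

Put
$$\tau_j(\theta)=\frac{\sqrt n}{a_j}\big(H_{F_\theta}(t_j)-H_G(t_j)\big)=\sum_{i\in\mathcal J}\theta_i\int_0^1\operatorname{Cov}_{r\theta}(\phi_j,\zeta_i)\,dr .$$
Let $\eta=10^{-4}$. By (A.13) and (A.14), if $D$ is large enough,
$$\theta_j/4\le\tau_j(\theta)\le12\,\theta_j+\eta\qquad(j\in\mathcal J). \tag{A.15}$$

*Step 4. Bias cannot be avoided.* Let $\tilde F$ be restricted, and put
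$$T_j=\frac{\sqrt n}{a_j}\big(H_{\tilde F}(t_j)-H_G(t_j)\big)\ge0 .$$
We may assume that every $E_\theta T_j$ is finite, since otherwise the worst-case ratio is infinite.

Fix $j$ and all coordinates of $\theta$ except $\theta_j$. Let $p_r$ be the density of the sample when $\theta_j=r$. These densities form an exponential family whose log-partition function has second derivative $\operatorname{Var}_\theta\zeta_j\le4$. Hence $p_{1/2}\le e^{1/2}\sqrt{p_0p_1}$. Because $T_j\ge0$, the Cauchy–Schwarz inequality gives
$$E_{1/2}T_j\le2\sqrt{E_0T_j\cdot E_1T_j}. \tag{A.16}$$

If $|E_\theta T_j-\tau_j(\theta)|\le\eta$ held for each of $\theta_j=0,\frac12,1$, then (A.15) and (A.16) would give
$$\tfrac18-\eta\le2\sqrt{2\eta(12+2\eta)},$$
which is false. So, for each $j$, the bias of $T_j$ exceeds $\eta$ in absolute value at no fewer than a third of the points of $\{0,\frac12,1\}^{\mathcal J}$.

By averaging, there is a $\theta$ at which this happens for at least $d/3$ indices. Among them is a set $S$ of at least $d/6$ indices whose biases have the same sign. Take the utility $U=-\sum_{j\in S}\phi_j$. Then
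$$\sqrt n\Big(\int U\,d\tilde F-\int U\,dF_\theta\Big)=-\sum_{j\in S}\big(T_j-\tau_j(\theta)\big),$$
and the mean of this quantity exceeds $\eta|S|$ in absolute value. By (A.13) and (A.14), $0<\operatorname{Var}_\theta U\le C|S|$. Therefore $R(\tilde F;F_\theta,U)\ge\eta^2|S|/C\ge cN$. $\square$

**Proof of Theorem 2.3.** By Theorem 2.2 it suffices to evaluate $N_n(G)$, which is nondecreasing in $n$ and at most $1+2\log_2n$.

Call $x_1<\dots<x_{2N}$ a *chain* if $v(x_1)>0$, $v(x_{j+1})\ge4v(x_j)$ and $o_G(x_{j+1})\ge2o_G(x_j)$. If the odds along a chain lie in $[1/n,n]$, then $N_n(G)\ge N$. Indeed, by (P2) the interval $[x_{2j-1},x_{2j})$ has $A_GB_G\ge v(x_{2j-1})$. Shortening it from the right until equality holds produces intervals satisfying (2.4)–(2.6).

(i) Let $a\ge-\infty$ be the infimum of the support. If $G$ has no atom at $a$, then $v(x)$ and $o_G(x)$ are positive for $x>a$ and tend to zero as $x\downarrow a$. So there are arbitrarily long chains.

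If the support is unbounded above and $G(s)>0$, then both the product and the ratio of $A_G(s,t)$ and $B_G(s,t)$ tend to infinity with $t$. So any family of intervals can be extended when $n$ is large enough. In both cases $N_n(G)\to\infty$.

Now suppose that $G$ has an atom at $a$. If $G$ is degenerate, then $N_n(G)\le1$. Otherwise choose $a'>a$ with $o_G(a')<2o_G(a)$. In any admissible family $t_1>a$, and by (2.6) the intervals $I_2$ and $I_3$ cannot both lie in $[a,a']$. Thus $s_4>a'$, and
$$A_jB_j\ge2^{j-4}v(a')\ge c\,2^j\qquad(j\ge4). \tag{A.17}$$
If the support is bounded, all intervals except the first and the last lie in its convex hull. Their products $A_jB_j$ are then bounded, and (A.17) bounds $N_n(G)$.

(ii) Let $V(x)=E(x-Y)_+^2$, so that $V'=2H_G$. Where (2.7) holds and $G>0$, we have
$$H_G^2\le GV\le KH_G^2\qquad\text{and}\qquad(\log V)'\ge(2/K)(\log H_G)'.$$
For $x<x'$ in this range it follows that
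$$\frac{G(x')}{G(x)}\le K\,\frac{H_G(x')^2}{H_G(x)^2}\le K\Big(\frac{V(x')}{V(x)}\Big)^K .$$
Also $(1-G)V\le v\le V$. Hence, for large $L$, points at which $G$ equals $L^{-j}$, taken in increasing order, form a chain. At least $c\log n$ of them have odds in $[1/n,n]$ when $n$ is large.

(iii) Shift the minimum of the support to zero. If $\alpha<2$, then $v(x)=2\int_0^xH_G(1-G)\asymp x^{2-\alpha}$. For large $L$ the points $L^j$ form a chain, and at least $c\log n$ of them have odds in $[1/n,n]$ when $n$ is large.

In the other cases let $\Psi(s)=\int_s^\infty(1-G)$, which has order $s^{1-\alpha}$ or $e^{-s}$. In any admissible family, $A_jB_j\le t_j\Psi(t_{j-1})$ for $j\ge2$. By (A.17),
$$t_j\ge c\,2^j/\Psi(t_{j-1})\qquad(j\ge4).$$
For $j$ beyond a constant, this gives $\log t_j\ge cj^2$ when $\alpha=2$, $\log t_j\ge c(\alpha-1)^j$ when $\alpha>2$, and $t_j\ge e^{t_{j-1}}$ for the exponential tail. On the other hand, (2.4) implies $o_G(t_{N-1})\le n$, and so $t_{N-1}\le Cn$. The three upper bounds follow.

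For the lower bounds, fix $t_0\ge1$ with $G(t_0)\ge1/2$. For large $L$, put
$$t_j=L^j/\Psi(t_{j-1}),\qquad I_j=[t_{j-1},t_j).$$
Since $\Psi(s)\le C/s$, we have $t_j\ge cL^jt_{j-1}\ge2t_{j-1}$. Up to constants independent of $j$ and $L$, therefore, $A_j$ is $t_j$ and $B_j$ is $\Psi(t_{j-1})$. Thus $A_jB_j$ has order $L^j$ and $A_j/B_j$ has order $t_j^2L^{-j}$, and (2.6) holds for large $L$.

Condition (2.5) also holds for large $L$. Indeed, $v$ is bounded unless $\alpha=2$, and then $v(t_{j-1})\le C\log(2t_{j-1})\le Cj^2\log L$.

Finally, $1\le A_j/B_j\le Ct_j^2$. In the three cases the recursion gives, respectively, $\log t_j=O(j^2)$, $\log t_j=O((\alpha-1)^j)$, and $t_j\le e^{2t_{j-1}}$ for large $j$. So (2.4) holds for $j$ up to $c\sqrt{\log n}$, $c\log\log n$ and $c\log^*n$, respectively. $\square$

**Proof of Theorem 3.1.** The estimated gain is $\int(H_{F_n}-H_{G_k})_+\,d\mu$. As in the proof of Theorem 2.1, the Efron–Stein inequality bounds its variance by the denominator of (3.1). Its bias is $\int E(H_{G_k}-H_{F_n})_+\,d\mu$. By (1.1),
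$$(H_{G_k}-H_{F_n})_+\le(H_F-H_{F_n})_++(H_{G_k}-H_G)_+ .$$
By (A.1) and (A.2), the bias is therefore at most
$$\sqrt{\lambda_n\operatorname{Var}_FU/n}+\sqrt{\lambda_k\operatorname{Var}_GU/k}.$$
The Cauchy–Schwarz inequality gives $R\le1+\lambda_n+\lambda_k$, which is the stated upper bound.

For the converse, let $\nu=\min(n,k)$. Carry out Steps 2 and 3 of the lower bound in Theorem 2.2 with sample size $\nu$ and the uniform distribution on $[0,1]$. By the proof of Theorem 2.3(ii), the intervals may be taken inside $[0,1]$, and $d\ge c\log\nu$ for large $\nu$.

If $n\le k$, let the true pair be $(F_\theta,F_0)$. If $k<n$, let it be $(F_0,F_{-\theta})$, where $F_{-\theta}\le F_0$ is defined by the same exponential formula. In both cases the pair satisfies (1.1), and $\sqrt\nu\,(H_F(t_j)-H_G(t_j))/a_j$ satisfies (A.15).

The statistics
$$T_j=\sqrt\nu\,\big(H_{\tilde F}(t_j)-H_{\tilde G}(t_j)\big)/a_j$$
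are nonnegative. The law of the sample from $F_0$ does not depend on $\theta$, so that sample acts as a randomization, and Step 4 applies without change. It yields $\theta$ and $U=-\sum_{j\in S}\phi_j$, with $|S|\ge d/6$, for which the numerator of (3.1) is at least $\eta^2|S|^2/\nu$. The denominator is at most $C|S|/\nu$, and the result follows. $\square$

## References

El Barmi, H. and Marchev, D. (2009). New and improved estimators of distribution functions under second-order stochastic dominance. *J. Nonparametr. Stat.* **21**, 143-153.

Fernández, M. A., Rueda, C. and Salvador, B. (1999). The loss of efficiency estimating linear functions under restrictions. *Scand. J. Statist.* **26**, 579-592.

Henzi, A. (2023). Consistent estimation of distribution functions under increasing concave and convex stochastic ordering. *J. Bus. Econom. Statist.* **41**. arXiv:2105.03101.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* **80**, 1769-1790.

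Hoeffding, W. (1984). Range preserving unbiased estimators in the multinomial case. *J. Amer. Statist. Assoc.* **79**, 712-714.

Kubokawa, T. and Strawderman, W. E. (2011). Non-minimaxity of linear combinations of restricted location estimators and related problems. *J. Statist. Plann. Inference* **141**, 2141-2155.

Lee, C. I. C. (1981). The quadratic loss of isotonic regression under normality. *Ann. Statist.* **9**, 686-688.

Lo, S. H. (1987). Estimation of distribution functions under order restrictions. *Statist. Decisions* **5**, 251-262.

Rojo, J. and El Barmi, H. (2003). Estimation of distribution functions under second order stochastic dominance. *Statist. Sinica* **13**, 903-926.

Rojo, J. and Ma, Z. (1996). On the estimation of stochastically ordered survival functions. *J. Statist. Comput. Simulation* **55**, 1-21.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* **14**, 753-758.
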